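# Conditional Limits of Search and Verification for Strategyproof Facility Location on Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of computing the best approximation ratio for total distance that a randomized strategyproof mechanism can achieve for $n$ agents on a given metric graph. Rogowski and Dziubiński bound this ratio using linear programs and piecewise-linear mechanisms, both of size exponential in $n$. We show that, under the exponential time hypothesis (ETH), every accurate general method has such a cost.

Consider bipartite graphs with unit edges and vertex set $V$. Under ETH, approximating the optimal ratio within a small absolute constant requires time $|V|^{\Omega(n)}$ for every large even $n$, and time $|V|^{\Omega(\log|V|)}$ when $n$ is part of the input. For the lower-bound program with a prescribed set of reports, the same time is needed even to distinguish the value $1$ from values above $2-\varepsilon$. Under nondeterministic ETH, these time bounds also apply to checking near-optimal upper bounds, whatever form the certificates take.

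We also show, unconditionally, that $O(\varepsilon^{-2}\log|V|)$ agents determine the optimal ratio for all larger numbers of agents up to $\varepsilon$, once that number is at least $2/\varepsilon$ times greater. We give graphs on which logarithmically many agents are necessary. It follows that both time exponents are optimal, up to constant factors, for approximating the lower-bound programs.

## 1 Introduction

In strategyproof facility location, agents report points of a metric space and a mechanism chooses a lottery over sites for a facility. An agent's cost is its expected distance from the chosen site. The mechanism is strategyproof (SP) if a false report never lowers this cost. Its approximation ratio is the worst-case quotient of the expected total distance and the least possible total distance.

On a metric graph, the best ratio of an SP mechanism lies between $1$ and the value $2-2/n$ guaranteed by random dictatorship [AFPT09]. Rogowski and Dziubiński [RD26] propose locating it by computation. They obtain lower bounds from finite linear programs, and upper bounds from finitely described mechanisms that a verifier checks on the whole continuous domain. With three agents on the cycle, their bounds differ by less than $0.049$. Both constructions have size exponential in the number of agents, and [RD26, Section 8] lists their complexity as a direction for further work.

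This paper asks how much faster any method for the same task could be. Our main theorem converts a 3-CNF formula into a graph. If the formula is satisfiable, a finite linear program shows that no SP mechanism has ratio below $2-\varepsilon$. If it is unsatisfiable, that program has value exactly $1$, and an explicit SP mechanism has ratio at most $2-10^{-6}$ on the entire continuous graph.

The graph is small enough to give three consequences.

1. Under ETH, approximating the optimal ratio within a small absolute constant takes time $|V|^{\Omega(n)}$ for large even $n$. In particular, there is no polynomial-time approximation scheme when $n$ is part of the input.
2. Under ETH, the same time is needed to approximate the lower-bound program, with a prescribed report set, within any fixed error below $1/2$. An error of $1/2$ is achieved by always answering $3/2$.
3. Under nondeterministic ETH, no representation of mechanisms makes near-optimal guarantees verifiable in time $|V|^{o(n)}$ on all graphs.

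The reduction uses at most logarithmically many agents, and we show that more would not help. Sampling extends a mechanism for $k$ agents to any population, at an additive loss of $O(\sqrt{\log|V|/k})$. This yields a quasi-polynomial approximation scheme for the lower-bound programs, whose exponent matches our lower bound. We do not prove a matching algorithm for the continuous problem.

**Related literature.** Procaccia and Tennenholtz [PT13] introduced approximate mechanism design without money, and Alon, Feldman, Procaccia, and Tennenholtz [AFPT09] studied it on networks. Meir [Mei19] computed lower bounds by linear programming. The closest work to ours is [RD26], which extends that approach to general metric graphs and adds verified upper bounds. It does not prove complexity lower bounds.

Conitzer and Sandholm [CS02] showed that designing optimal deterministic mechanisms is NP-hard, whereas randomized design is a linear program of polynomial size for a fixed number of agents. Daskalakis, Deckelbaum, and Tzamos [DDT14] proved hardness for exact revenue maximization with succinctly described valuations. Our problem has no payments or prior, and the graph is given explicitly. We know of no earlier hardness result for computing the optimal SP ratio of a graph.

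Several ideas in the proofs come from elsewhere. Our two-voter lemma is a finite relative of the random-dictatorship theorems of Gibbard [Gib77] and Hylland [Hyl80]. It does not assume unanimity, and its averaging over scales resembles an argument of Filos-Ratsikas and Miltersen [FM14]. Nissim, Smorodinsky, and Tennenholtz [NST12] repair small incentive violations by mixing with a strictly truthful mechanism, as we do.

Splitting a formula into blocks and encoding it with an error-correcting code follows work on covering problems [PW10, KLM19]. A sampling algorithm matched by an ETH lower bound is a pattern known from approximate Nash equilibria and free games [LMM03, AIM14, BKW15].

## 2 Model

### 2.1 Metric graphs

A *metric graph* $G$ is a finite connected graph with positive edge lengths, including all interior points of its edges. We write $V$ and $E$ for its vertices and edges, and $d$ for shortest-path distance. A *unit graph* is a simple bipartite metric graph whose edges all have length $1$.

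Rescaling and subdividing do not affect incentives or approximation ratios. A graph with rational lengths becomes a unit graph after scaling all lengths to even integers and subdividing.

### 2.2 Mechanisms and approximation

Fix $n\ge2$ and a nonempty set $D\subseteq G$ of possible locations. A *mechanism* $M$ assigns a finite-support lottery on $G$ to each profile $x\in D^n$. Let $\operatorname{cost}(\mu,t)$ be the expected distance from $t$ to the outcome of a lottery $\mu$. The mechanism is *SP* if
$$\operatorname{cost}(M(x),x_i)\le\operatorname{cost}(M(x'),x_i)$$
whenever $x,x'\in D^n$ differ only in coordinate $i$.

Identifying points with degenerate lotteries, put
$$f_x(\mu)=\frac1n\sum_i\operatorname{cost}(\mu,x_i),\qquad R(x)=\min_{y\in G}f_x(y),\qquad R_V(x)=\min_{v\in V}f_x(v).$$
The mechanism has *ratio at most* $a$ if $f_x(M(x))\le aR(x)$ for every $x\in D^n$. Let $\alpha(G,D,n)$ be the infimum of the ratios of SP mechanisms, and let $\alpha(G,n)=\alpha(G,G,n)$.

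*Random dictatorship* (RD) selects a uniformly random report. It is SP and has ratio at most $2$. Restricting a mechanism to $D$ preserves its guarantees, so
$$1\le\alpha(G,D,n)\le\alpha(G,n)\le2.$$

### 2.3 Finite programs

In a unit graph, the distance from a vertex is affine along each edge. For $D\subseteq V$, an outcome inside an edge can therefore be replaced by a lottery on its endpoints without changing any cost. Thus $\alpha(G,D,n)$ is the value of the lower-bound program of [RD26, Section 5] with reports in $D$ and outputs in $V$. This program can be solved in time $|V|^{O(n)}$.

### 2.4 Complexity assumptions

*ETH* [IP01] asserts that, for some $s>0$, satisfiability of 3-CNF formulas with $m$ variables cannot be decided in time $O(2^{sm})$. *Nondeterministic ETH* asserts that, for some $s>0$, unsatisfiable formulas cannot be recognized nondeterministically in that time. It is a weak form of the hypothesis introduced in [CGI+16]. Only Corollaries 3.2 and 3.3 use these assumptions.

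## 3 Hardness of search and verification

Throughout, $c_0=10^{-6}$. We have not tried to optimize this constant.

**Theorem 3.1 (Reduction).** *For every $\varepsilon\in(0,1)$ there are constants $k_0,C\ge1$ and an algorithm with the following properties. Given a 3-CNF formula with $m$ variables and an integer $k$ with $k_0\le k\le\sqrt m$, it runs in time $O(2^{Cm/k})$ and outputs a unit graph $G$ and a set $D\subseteq V$, with $2^k\le|V|\le2^{Cm/k}$. For $n=2k$:*

1. *If the formula is satisfiable, then $\alpha(G,n)\ge\alpha(G,D,n)\ge2-\varepsilon$.*
2. *If it is unsatisfiable, then $\alpha(G,D,n)=1$ and $\alpha(G,n)\le2-c_0$.*

We derive the consequences first, and prove the theorem in Sections 4 and 5.

**Corollary 3.2 (Hardness of approximation).** *Assume ETH. Consider approximating $\alpha(G,n)$ within additive error $c_0/3$ on unit graphs, or approximating $\alpha(G,D,n)$ for a given $D\subseteq V$ within a fixed error below $1/2$. For each task there is $\lambda>0$ such that:*

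1. *For every sufficiently large even $n$, no algorithm performs the task in time $O(|V|^{\lambda n})$.*
2. *With $n$ in the input, no algorithm performs it in time $O(|V|^{\lambda\log_2|V|})$, even when $n\le2\log_2|V|$.*

*Proof.* For small enough $\varepsilon$, either approximation separates the two cases of Theorem 3.1. Take $s$ from ETH and put $\lambda=s/(4C^2)$.

For the first claim, fix $k\ge\max\{k_0,C/s\}$. The reduction takes time $O(2^{sm})$, and $|V|^{2\lambda k}\le2^{2\lambda Cm}\le2^{sm}$.

For the second, take $k=\lfloor\sqrt m\rfloor$. Then $k\le\log_2|V|\le2C\sqrt m$, so $|V|^{\lambda\log_2|V|}\le2^{sm}$. In both cases the assumed algorithm would contradict ETH. ∎

Upper bounds may be found by any heuristic and checked afterwards, as in the experiments of [RD26]. To cover this approach, let a *verifier* be an algorithm that reads a unit graph $G$, a number $n$, a rational $U$, and an arbitrary certificate. It is *sound* if it accepts only when $\alpha(G,n)\le U$. It is *accurate* if it accepts some certificate whenever $U\ge\alpha(G,n)+c_0/2$.

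**Corollary 3.3 (Hardness of certification).** *Assume nondeterministic ETH. The two time lower bounds of Corollary 3.2 hold for every sound and accurate verifier.*

*Proof.* Take $\varepsilon<c_0/2$ and $U=2-c_0/2$. An accepted certificate exists exactly when the formula is unsatisfiable. Guess the certificate and repeat the preceding calculation. ∎

## 4 From formulas to graphs

The graph combines two ingredients. The first is a voting problem in which strategyproofness prevents two voters from compromising. The second determines whether the graph contains sites that make compromise unnecessary.

### 4.1 A two-voter problem

Let $A$ be a finite set of alternatives. A *type* is a function $\tau:A\to\mathbb Q\cap(\{0\}\cup[\frac12,1])$ with maximum $1$. We add two outcomes $\diamond$ and $\bot$, with $\tau(\diamond)=\frac12$ and $\tau(\bot)=0$ for every type. Write $\langle\tau,\mu\rangle$ for the expected value of $\tau$ under a lottery $\mu$.

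For a finite set $T$ of types, a *voting rule* $p$ maps $T^2$ to lotteries on $A\cup\{\diamond,\bot\}$. It is *$\delta$-SP* if neither voter can raise its expected value by more than $\delta$ by misreporting.

**Lemma 4.1 (No compromise).** *For every $\varepsilon'>0$ there are $A$, $T$, a distribution $\pi$ of full support on $T^2$, and $\delta>0$, such that every $\delta$-SP voting rule $p$ satisfies*
$$\mathbb E_\pi\max_{a\in A}\frac{\tau_1(a)+\tau_2(a)}2\ge1-\varepsilon',\qquad
\mathbb E_\pi\Big\langle\frac{\tau_1+\tau_2}2,\,p(\tau_1,\tau_2)\Big\rangle\le\frac12+\varepsilon'.$$

The alternatives are the leaves of a deep tree. A rule's value at unanimous profiles can only decrease as the voters narrow their approval to smaller subtrees. At most depths it is therefore almost constant. This substitutes for unanimity in a random-dictatorship argument. Appendix B gives the proof.

### 4.2 Label systems

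**Definition 4.2 (Label systems).** A *label system* consists of a finite set $\Lambda$ of labels, partitioned into nonempty blocks $\Lambda_1,\dots,\Lambda_k$, and a family $\mathcal S$ of subsets of $\Lambda$.

- It is *$\gamma$-sparse* if there are labels $\theta_j\in\Lambda_j$, $j=1,\dots,k$, such that each member of $\mathcal S$ contains at most $\gamma k$ of them.
- It is *$n$-covering* if every set of at most $n$ labels is contained in a member of $\mathcal S$.

**Lemma 4.3 (Encoding formulas).** *Fix $\gamma$ with $1/\gamma$ a positive integer. Given a 3-CNF formula with $m$ variables and $1\le k\le\sqrt m$, one can construct a label system with $k$ blocks in time $2^{O(m/k)}$. It is $\gamma$-sparse if the formula is satisfiable, and $2k$-covering otherwise.*

A label is one of $k$ shares of an encoded assignment. A set belongs to $\mathcal S$ if inspecting a constant number of positions shows that it contains few shares of any satisfying assignment. For an unsatisfiable formula, a list-decoding argument finds such positions for any $2k$ labels. Appendix C gives the proof.

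### 4.3 The graph

Fix $\varepsilon\in(0,1)$ and apply Lemma 4.1 with $\varepsilon'=\varepsilon/7$. Let $\pi_{\min}$ be the least probability under $\pi$. Choose an integer $r$ with
$$6/r\le\min\{\varepsilon',\delta\pi_{\min}\},\qquad\text{and put }\gamma=1/r.\tag{4.1}$$
All these objects depend only on $\varepsilon$.

Given a label system with $k$ blocks, define a bipartite graph $H$. One side, $B$, consists of a *hub* $z$ and the *terminals* $(\theta,\tau)\in\Lambda\times T$. The other side consists of the *centers*. These are the *ballots* $\mathbf a\in A^k$ and $4k$ *shelters* for each $S\in\mathcal S$. There are three kinds of edges:

1. The hub is joined to every center by an edge of length $1$.
2. A terminal $(\theta,\tau)$ is joined to every shelter of every $S\ni\theta$ by an edge of length $1$.
3. For $\theta\in\Lambda_j$, the terminal $(\theta,\tau)$ is joined to every ballot $\mathbf a$ with $\tau(a_j)>0$ by an edge of length $3-2\tau(a_j)$.

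All lengths lie in $[1,2]$. Since $H$ is bipartite, every edge is a shortest path. For $\theta\in\Lambda_j$ we have
$$d_H((\theta,\tau),y)=\begin{cases}3-2\tau(a_j)&\text{if $y$ is a ballot }\mathbf a,\\2&\text{if $y$ is the hub or a terminal of another block},\\3&\text{if $y$ is a shelter of a set omitting }\theta.\end{cases}\tag{4.2}$$
Indeed, each terminal has a unit edge to a ballot, and two terminals of different blocks have unit edges to a common ballot. Every center is then within distance $3$ of every terminal, through the hub. Bipartiteness gives the matching lower bounds.

Let $G$ be the $r$th Cartesian power of $H$. Its vertices are $r$-tuples of vertices of $H$. An edge changes one coordinate along an edge of $H$ and has the same length as that edge. A point $y\in G$ is thus a tuple $(y^1,\dots,y^r)$ of points of $H$, at most one of which is not a vertex. We have
$$d(y,y')\ge\sum_{\iota=1}^r d_H(y^\iota,y'^\iota),\quad\text{with equality if $y'$ is a vertex}.\tag{4.3}$$
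For the equality, move the nonvertex coordinate of $y$ first.

Taking this power limits the use a mechanism can make of edge interiors, where (4.2) does not apply. Finally, let $D$ consist of the vertices $\bar t=(t,\dots,t)$, where $t$ is a terminal.

## 5 Bounds for the constructed graph

**Proposition 5.1 (Sparse systems).** *If $k\ge r$ and the label system is $\gamma$-sparse, then $\alpha(G,D,2k)\ge2-\varepsilon$.*

We place two agents in each block. A ballot could serve all $k$ pairs well at once. A terminal or shelter serves only a small fraction of the pairs, so it can do little to reward a typical pair for reporting truthfully. That pair therefore faces an almost SP voting rule, and Lemma 4.1 applies. Appendix D gives the details.

**Proposition 5.2 (Covering systems).** *If $2\le n\le2k$ and the label system is $n$-covering, then $\alpha(G,D,n)=1$ and $\alpha(G,n)\le2-c_0$.*

For reports in $D$, we select a majority location if there is one and a common shelter otherwise. The continuous bound needs more work, because agents may occupy any points and may be arbitrarily close together. We mix shelters, vertices, and reports with weights that change slowly with each report. A component of RD then removes the remaining incentive to lie. Appendix E gives the construction.

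*Proof of Theorem 3.1.* Put $k_0=r$. Construct the label system of Lemma 4.3 and then the graph $G$. Its size is $(|\Lambda|+|\mathcal S|+2^k)^{O(1)}=2^{O(m/k)}$, and it has at least $2^k$ vertices. Its edge lengths come from a finite set of rationals depending only on $\varepsilon$. Converting it to a unit graph therefore increases its size by a constant factor. Propositions 5.1 and 5.2 give the two cases. ∎

## 6 Dependence on the number of agents

We now bound how far the ratio can rise when agents are added to a fixed graph.

**Theorem 6.1 (Sampling agents).** *There is an absolute constant $C_1$ such that, for every unit graph $G$, every nonempty $D\subseteq G$, and all $n\ge k\ge2$,*
$$\alpha(G,D,k)-\frac2{\lfloor n/k\rfloor}\le\alpha(G,D,n)\le\alpha(G,D,k)+C_1\sqrt{\frac{\log(2|E|)}k}.$$

The upper bound runs a $k$-agent mechanism on a random sample. In particular, a mechanism verified for $k$ agents gives a guarantee for every larger population. The lower bound duplicates agents. Both arguments are in Appendix F.

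**Corollary 6.2 (Matching algorithm).** *For unit graphs, $D\subseteq V$, and $\varepsilon\in(0,1)$, the value $\alpha(G,D,n)$ can be approximated within $\varepsilon$ in time $|V|^{O(\min\{n,\ \varepsilon^{-3}\log|V|\})}$.*

*Proof.* Choose $k=O(\varepsilon^{-2}\log|V|)$ so that the last term in Theorem 6.1 is at most $\varepsilon$. If $n\le k\lceil2/\varepsilon\rceil$, solve the program for $n$ agents. Otherwise solve it for $k$ agents. ∎

Thus both exponents in Corollary 3.2 have the correct order for the finite programs. The logarithm in Theorem 6.1 is also necessary, with no complexity assumption.

**Proposition 6.3 (A logarithmic threshold).** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for all large $k$, some unit graph $G$ with $\log|V|=\Theta(k)$ and some $D\subseteq V$ satisfy*
$$\alpha(G,D,n)=1\ \text{ and }\ \alpha(G,n)\le2-c_0\quad\text{for }2\le n\le\gamma k,\qquad\text{but}\qquad\alpha(G,D,2k)\ge2-\varepsilon.$$

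*Proof.* Use one label per block, and let $\mathcal S$ consist of all sets of at most $\gamma k$ labels. This system is $\gamma$-sparse, and it is $n$-covering for $n\le\gamma k$. Apply Propositions 5.1 and 5.2. ∎

## 7 Discussion and future directions

Under the stated hypotheses, neither a better optimizer nor a more compact representation removes the exponential dependence on $n$ from the approach of [RD26] on general graphs. The lower bounds concern worst-case graphs and large $n$. They do not obstruct closing the gaps for three agents. We leave three questions open.

1. **The size of the gap.** The hardness gap for the finite programs is as large as possible, but for the continuous problem it is very small. A better mechanism in Proposition 5.2 would enlarge it.
2. **An algorithm for the continuous value.** Corollary 6.2 treats reports at vertices. Extending its running time to $\alpha(G,n)$ would require a quantitative bound on the mesh needed to approximate the continuous problem.
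3. **Restricted graphs.** Our graphs have unbounded degree and are far from planar. Does the hardness persist for planar graphs?

# Appendices

## A Glossary

- $f_x$, $R$, $R_V$: average cost, its minimum, and its minimum over vertices.
- $\alpha(G,D,n)$, $\alpha(G,n)$: the optimal SP ratio with locations in $D$, and with unrestricted locations.
- $A,T,\pi,\delta$: the alternatives, types, distribution, and tolerance of the voting problem.
- $\Lambda_j,\mathcal S,\gamma$: the blocks, sets, and sparsity parameter of a label system.
- $H,z,B$: the base graph, its hub, and the side containing the hub and terminals.
- $r,\bar t$: the exponent of the Cartesian power and the vertex $(t,\dots,t)$.

## B Proof of the no-compromise lemma

*Proof of Lemma 4.1.* Choose an integer $J\ge2$ with $\eta=1/J\le\varepsilon'/8$. Let $A$ be the set of leaves of a complete ternary tree of height $J^{J+1}$. For a node $v$, let $\mathbf 1_v$ be the indicator of the leaves below it, and let $\mu(v)$ be their total probability under $\mu$.

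The set $T$ consists of all types $\mathbf 1_v$ and all types
$$\tau_{a,c,s}=\mathbf 1_a+(1-s)\mathbf 1_c,$$
where $a,c$ are distinct siblings and $s\in\{\eta,\eta^2,\dots,\eta^{J+1}\}$. These formulas specify values on $A$. Every type still has value $\frac12$ at $\diamond$ and $0$ at $\bot$.

Define a distribution $\pi_0$ by the following uniform choices: a depth $h\in\{0,\dots,J^{J+1}-1\}$, a node $v$ at that depth, an ordering $a,b,c$ of its children, and $s\in\{\eta,\dots,\eta^J\}$. The resulting profile is $(\tau_{a,c,s},\tau_{b,c,s})$. Any leaf below $c$ gives both voters value at least $1-\eta$.

We first show that an exactly SP rule $p$ has expected average value at most $\frac12+6\eta$ under $\pi_0$. Averaging over tree automorphisms and the exchange of voters preserves both SP and this value. We may therefore assume that $p$ respects these symmetries.

**Unanimous profiles.** Let $P_h=\langle\mathbf 1_v,p(\mathbf 1_v,\mathbf 1_v)\rangle$ for a node $v$ at depth $h$. Applying SP to each voter in turn, with true type $\mathbf 1_v$, shows that every lottery $\mu$ in the range of $p$ satisfies
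$$\mu(a)+\mu(b)+\mu(c)+\tfrac12\mu(\diamond)\le P_h.\tag{B.1}$$
In particular, $\Delta_h=P_h-P_{h+1}\ge0$, and $\sum_h\Delta_h\le1$. Fix $v,a,b,c$, and write $P=P_h$ and $\Delta=\Delta_h$.

**A weak preference against a strong one.** Put
$$\mu_s=p(\tau_{a,c,s},\mathbf 1_c),\qquad w_s=P-\mu_s(a)-\mu_s(c)-\tfrac12\mu_s(\diamond)\ge0.$$
Type $\tau_{a,c,s}$ values the lottery $\mu_{s'}$ at $P-w_{s'}-s\mu_{s'}(c)$. By reporting $\mathbf 1_c$, the first voter would obtain at least $P-\Delta-s$. Hence $w_s\le\Delta+s$ for every available $s$.

For $s\ge\eta^J$, the first voter could also report $\tau_{a,c,\eta s}$. This gives $w_s+s\mu_s(c)\le w_{\eta s}+s\mu_{\eta s}(c)$, and so
$$\frac{w_s}s\le\frac\Delta s+\eta+\mu_{\eta s}(c)-\mu_s(c).\tag{B.2}$$

**Two weak preferences.** Let $\nu=p(\tau_{a,c,s},\tau_{c,a,s})$. By symmetry, $\nu(a)=\nu(c)$. Put $W=2\nu(a)+\frac12\nu(\diamond)$. Then $W\le P$ by (B.1), and $W\le\nu(a)+\frac12$ because $\nu(\diamond)\le1-2\nu(a)$. The second voter's value is
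$$W-s\nu(a)\le W-s(W-\tfrac12)\le P-s(P-\tfrac12).$$
By reporting $\mathbf 1_c$, this voter would obtain $P-w_s-s\mu_s(a)$. Thus $\mu_s(a)\ge P-\frac12-w_s/s$, and
$$\langle\mathbf 1_c,\mu_s\rangle=P-w_s-\mu_s(a)\le\tfrac12+w_s/s.$$
SP for a second voter of type $\mathbf 1_c$ now gives
$$\langle\mathbf 1_c,p(\tau_{a,c,s},\sigma)\rangle\le\tfrac12+w_s/s\quad\text{for all }\sigma\in T.\tag{B.3}$$

**The compromise profile.** Let $\sigma=\tau_{c,b,s}$ and $\nu'=p(\mathbf 1_c,\sigma)$. The second voter could report $\mathbf 1_c$. Together with (B.1), this gives
$$P-\Delta\le\langle\mathbf 1_c,\nu'\rangle+(1-s)\nu'(b)\le P-s\nu'(b).$$
Consequently $\nu'(b)\le\Delta/s$ and $\langle\mathbf 1_c,\nu'\rangle\ge P-\Delta/s$.

Next let $\nu''=p(\tau_{a,c,s},\sigma)$. The first voter could report $\mathbf 1_c$ and obtain at least $P-\Delta/s-s$. By (B.1), its value at $\nu''$ is at most $P-\nu''(b)$. Hence $\nu''(b)\le\Delta/s+s$. With (B.3), we obtain
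$$\langle\sigma,\nu''\rangle\le\tfrac12+\frac{w_s}s+\frac\Delta s+s.$$
Type $\sigma$ cannot gain by reporting $\tau_{b,c,s}$, and these two types differ pointwise by at most $s$. Therefore
$$\langle\tau_{b,c,s},p(\tau_{a,c,s},\tau_{b,c,s})\rangle\le\tfrac12+\frac{w_s}s+\frac\Delta s+2s.$$
By symmetry, the first voter has the same value.

Substitute (B.2) and average over the $J$ choices of $s$. The differences $\mu_{\eta s}(c)-\mu_s(c)$ telescope, so the average is at most $\frac12+4\eta+2J^J\Delta_h$. Averaging over $h$ gives at most $\frac12+6\eta$.

**Approximate strategyproofness.** Let $\pi$ equal $\pi_0$ with probability $1-\eta$, and be uniform on $T^2$ otherwise. The expected optimal value is at least $1-2\eta$. Every SP rule has value at most $\frac12+7\eta$.

Voting rules form a compact set, and a limit of $\delta$-SP rules as $\delta\to0$ is SP. Hence, for some $\delta>0$, every $\delta$-SP rule has value at most $\frac12+8\eta$. ∎

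## C Proof of the encoding lemma

*Proof of Lemma 4.3.* All implicit constants in this proof depend only on $\gamma$. We assume that the formula has no repeated clauses.

**The code.** Put $\zeta=\gamma^3/64$, and take an alphabet $\Sigma$ of size $q=4^{1/\zeta}$. A word of $\Sigma^k$ agrees in more than $\zeta k$ positions with at most $2^kq^{k-\zeta k}=q^k/2^k$ words. Greedy selection therefore produces, in time $2^{O(k)}$, a map
$$\operatorname{Enc}:\{0,1\}^k\to\Sigma^k$$
under which distinct messages have codewords agreeing in at most $\zeta k$ positions.

**The system.** Arrange the variables in $\ell=\lceil m/k\rceil\ge k$ columns of $k$ variables each, adding unused variables if necessary. Let $\Lambda_j=\{j\}\times\Sigma^\ell$.

For a set $I$ of columns, an *$I$-assignment* $\xi$ gives a message $\xi_e\in\{0,1\}^k$ for every $e\in I$. It is *valid* if it satisfies all clauses whose variables lie in these columns. A label $(j,u)$ *agrees* with $\xi$ if $u_e=\operatorname{Enc}(\xi_e)_j$ for all $e\in I$.

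Let $t=(24/\gamma)\lceil\log_{4/3}(4/\gamma)\rceil$. A set $S$ of labels belongs to $\mathcal S$ if some set $I$ of at most $t$ columns satisfies both of the following conditions.

- Membership of $(j,u)$ in $S$ depends only on $j$ and $u|_I$.
- For each valid $I$-assignment, at most $\gamma k$ blocks contain a label of $S$ that agrees with it.

There are at most $(\ell+1)^t2^{kq^t}$ candidates, each to be tested against at most $2^{kt}$ assignments. The construction takes time $2^{O(\ell)}$.

**Satisfiable formulas.** Let $\theta_j$ be the label of block $j$ that agrees with a fixed satisfying assignment on all columns. Every restriction of that assignment is valid. Thus each $S\in\mathcal S$ contains at most $\gamma k$ of the $\theta_j$.

**Unsatisfiable formulas.** Let $L$ be a set of at most $2k$ labels. Call a block *crowded* if it contains more than $4/\gamma$ labels of $L$. At most $\gamma k/2$ blocks are crowded. Let $L'$ consist of the labels of $L$ in the other blocks.

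Two distinct messages for one column both agree with at most $(4/\gamma)\zeta k=\gamma^2k/16$ labels of $L'$. Call a valid $I$-assignment $\xi$ *popular* if the set $L_\xi\subseteq L'$ of labels agreeing with it has more than $\gamma k/2$ elements.

For any $I$, fewer than $8/\gamma$ assignments are popular. Otherwise, inclusion–exclusion applied to $8/\gamma$ of them would give
$$|L'|>\frac8\gamma\cdot\frac{\gamma k}2-\frac{32}{\gamma^2}\cdot\frac{\gamma^2k}{16}=2k.$$

Start from $I=\varnothing$ and enlarge $I$ in rounds. In each round, treat every popular assignment $\xi$ as follows. For each column of the formula, choose a message that agrees with the largest number of labels of $L_\xi$. Any other message for that column agrees with at most
$$\tfrac12\big(|L_\xi|+\gamma^2k/16\big)\le\tfrac34|L_\xi|$$
of them. The chosen messages form a full assignment, which violates some clause. Add the at most three columns of that clause to $I$.

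A popular assignment $\xi'$ for the enlarged set restricts to a previously popular assignment $\xi$, and $L_{\xi'}\subseteq L_\xi$. Since $\xi'$ is valid, it differs in one of the added columns from the messages chosen for $\xi$. Hence $|L_{\xi'}|\le\frac34|L_\xi|$. After $\lceil\log_{4/3}(4/\gamma)\rceil$ rounds, no assignment is popular, and $|I|\le t$.

Let $S$ contain every label with the same block and the same restriction to $I$ as some label of $L$. A valid $I$-assignment agrees with labels of $S$ in at most $\gamma k/2$ crowded blocks and at most $\gamma k/2$ other blocks. Thus $L\subseteq S\in\mathcal S$. ∎

## D Proof of the lower bound

*Proof of Proposition 5.1.* Let $\theta_1,\dots,\theta_k$ witness sparsity, and let $M$ be an SP mechanism for $2k$ agents with reports in $D$.

Draw $k$ pairs of types independently from $\pi$. If the $j$th pair is $(\tau_1,\tau_2)$, place two agents at $\overline{(\theta_j,\tau_1)}$ and $\overline{(\theta_j,\tau_2)}$. Let $Y$ be the outcome of $M$. Independently, choose a uniform block $j$ and a uniform coordinate $\iota$, and put $y=Y^\iota$.

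Define $\omega\in A\cup\{\diamond,\bot\}$ as follows.

- If $y$ is a ballot $\mathbf a$, let $\omega=a_j$.
- If $y$ is the hub or a terminal of a block other than $j$, let $\omega=\diamond$.
- If $y$ is a shelter of a set omitting $\theta_j$, let $\omega=\bot$.
- In all other cases, call the draw *exceptional* and let $\omega=\bot$.

Unless the draw is exceptional, (4.2) gives $d_H((\theta_j,\tau),y)=3-2\tau(\omega)$ for every $\tau\in T$. In an exceptional draw the two sides differ by at most $3$, since every point of $H$ is within distance $5$ of every terminal.

Fix $Y$. The point $y$ fails to be a vertex with probability at most $1/r=\gamma$. A terminal is exceptional for one block, and a shelter for at most $\gamma k$ blocks. Since $k\ge r$, the draw is exceptional with probability at most $2\gamma$.

For $\sigma\in T^2$, condition on the selected block $j$ having the pair $\sigma$. Under this conditioning, $j$ remains uniform and the other pairs remain independent with law $\pi$. Let $p(\sigma)$ be the conditional law of $\omega$, and let $e(\sigma)$ be the conditional probability of an exceptional draw. Then $\mathbb E_\pi e\le2\gamma$ and $e(\sigma)\le2\gamma/\pi_{\min}$. Moreover,
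$$\Big|\mathbb E\big[d_H((\theta_j,\tau),y)\mid\sigma\big]-\big(3-2\langle\tau,p(\sigma)\rangle\big)\Big|\le3e(\sigma)\quad\text{for all }\tau\in T.\tag{D.1}$$

By (4.3), the expectation in (D.1) is $1/r$ times the expected cost of an agent at $\overline{(\theta_j,\tau)}$. Average the SP inequalities of $M$ over $j$ and the other pairs. By (D.1), a voter gains at most $6\gamma/\pi_{\min}$ by misreporting to $p$. By (4.1), the rule $p$ is therefore $\delta$-SP.

Let $x$ denote the random profile. Lemma 4.1 and (D.1) give
$$\tfrac1r\,\mathbb E f_x(M(x))\ge3-2(\tfrac12+\varepsilon')-6\gamma\ge2-3\varepsilon'.$$
On the other hand, choose the best alternative $a_j$ for each pair and locate the facility at $(\mathbf a,\dots,\mathbf a)$. This shows that $\frac1r\mathbb E R(x)\le1+2\varepsilon'$. The ratio of $M$ is at least
$$\frac{2-3\varepsilon'}{1+2\varepsilon'}\ge2-7\varepsilon'=2-\varepsilon.\qquad∎$$

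## E Proof of the upper bound

Throughout this appendix, the label system is $n$-covering and $2\le n\le2k$. We prove the two claims of Proposition 5.2 in turn.

### E.1 Reports in $D$

If more than half of the reports coincide, select that point. Otherwise select $(u,\dots,u)$, where $u$ is a shelter of a set containing all reported labels. In the second case, every truthful agent has cost $r$.

A majority location is optimal by the triangle inequality. Suppose that there is no majority. Distinct points of $D$ are at distance at least $2r$. If an outcome is at distance $r-s<r$ from one reported point, it is at distance at least $r+s$ from all the others. Its average cost is therefore at least $r$. So the mechanism is optimal at every profile.

An agent in a majority has cost $0$, and an agent outside it cannot change the outcome. Without a majority, a misreport leads to a tuple of shelters or to a point of $D$ other than the agent's own location. Either costs at least $r$. Thus the mechanism is SP and $\alpha(G,D,n)=1$.

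### E.2 Mixing mechanisms with slowly varying weights

In the rest of this appendix, reports are unrestricted. The profiles $x,x'$ differ only in coordinate $i$, and $h=d(x_i,x'_i)/n$. Each of $f_x(y)$, $R(x)$, and $R_V(x)$ changes by at most $h$ when $x$ is replaced by $x'$.

A mechanism $Q$ has *gain at most $K$* if, for all such pairs,
$$\operatorname{cost}(Q(x),x_i)\le\operatorname{cost}(Q(x'),x_i)+Kh.$$

**Lemma E.1 (Mixing).** *Let $(Q_j)$ be a finite family of mechanisms with gain at most $K$. Let $\rho$ and $w_j$ be nonnegative functions of the profile. Suppose that $\rho(x)=0$ only if $x$ is unanimous and all $w_j(x)$ vanish. Suppose also that, for constants $a,b>0$ and $\beta\le2$:*

1. *$\sum_j|w_j(x)-w_j(x')|\le ah$;*
2. *$\sum_jw_j(x)\ge\rho(x)/b$;*
3. *$f_x(Q_j(x))\le\beta\rho(x)$ whenever $w_j(x)>0$.*

*Let $Q(x)$ be the common report when $\rho(x)=0$. Otherwise let it mix the lotteries $Q_j(x)$ in proportion to $w_j(x)$. Then $f_x(Q(x))\le\beta\rho(x)$, and $Q$ has gain at most $K+8ab$.*

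*Proof.* The cost bound is immediate. If $\rho(x)=0$, the truthful agent has cost $0$. So assume $\rho(x)>0$, and put $\rho^*=\max\{\rho(x),\rho(x')\}$.

Let $\mu,\mu'$ be lotteries with $f_x(\mu)\le2\rho^*$ and $f_{x'}(\mu')\le2\rho^*$. Applying the triangle inequality through each of the $n-1$ unchanged reports gives
$$\operatorname{cost}(\mu,x_i)-\operatorname{cost}(\mu',x_i)\le\frac1{n-1}\sum_{l\ne i}\big(\operatorname{cost}(\mu,x_l)+\operatorname{cost}(\mu',x_l)\big)\le8\rho^*.\tag{E.1}$$
If $\rho(x')=0$, conditions 1 and 2 give $\rho^*\le abh$, and (E.1) proves the claim.

Otherwise, let $W\ge\rho^*/b$ be the larger of the two total weights. The two distributions of the index $j$ have common mass at least
$$\frac1W\sum_j\min\{w_j(x),w_j(x')\}\ge1-\frac{abh}{\rho^*}.$$
Couple the indices to agree on this mass. Agreement contributes at most $Kh$ to the gain. By (E.1), disagreement contributes at most $8abh$. ∎

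### E.3 Shelters in the base graph

For a vertex $v$ of $H$, let $\phi_v$ be the function equal to $1$ at $v$, equal to $0$ at all other vertices, and affine on edges. These functions are $1$-Lipschitz and sum to $1$. A point $y$ *touches* $v$ if $\phi_v(y)>0$. It touches at most one center and at most one vertex of $B$. If it touches a terminal, we give it that terminal's label.

Define a mechanism $Q_*$ on $H$ as follows. Take the first set $S\in\mathcal S$, in a fixed order, that contains the labels of all reports. Select uniformly among the shelters of $S$ that no report touches. There are at least $4k-n\ge n$ of them.

**Lemma E.2 (Shelter mechanism).** *A truthful agent at $y$ has cost $1+d_H(y,B)$ under $Q_*$. The mechanism $Q_*$ has gain at most $2$.*

*Proof.* If $y$ does not touch a shelter $u$, every path from $y$ to $u$ ends with a full edge from $B$. Hence $d_H(y,u)\ge1+d_H(y,B)$. Some point of $B$ nearest to $y$ is either the hub or a terminal touched by $y$. For a truthful agent, this point is adjacent to the selected shelter, so equality holds.

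After a misreport $y'$, the agent can be closer than $1+d_H(y,B)$ only to a shelter $u$ that $y$ touches. There is at most one such shelter. It is selected with probability at most $1/n$, and only if $d_H(y',u)\ge1$. In that event, the saving is
$$1+d_H(y,B)-d_H(y,u)\le2\big(1-d_H(y,u)\big)\le2d_H(y,y').\qquad∎$$

### E.4 Approximating the best vertex

**Lemma E.3 (Vertex mechanism).** *There is a mechanism $Q_0$ on $G$ with gain at most $3000$ and $f_x(Q_0(x))\le\frac32R_V(x)$ for every profile $x$.*

*Proof.* We first work on $H$. Put $\rho=R_V$, and note that $\rho(x)\le f_x(z)\le3$. Let $m_v(x)=\frac1n\sum_l\phi_v(x_l)$.

Apply Lemma E.1, with $K=2$ and $\beta=\frac32$, to the constant mechanisms at the vertices and to $Q_*$. Use the weights
$$w_v=\big(m_v+\mathbf 1[v=z]\big)\big(\tfrac32\rho-f_x(v)\big)^+,\qquad w_*=\big(\tfrac32\rho-f_x(Q_*(x))\big)^+.$$
Condition 3 holds by definition, and all weights vanish when $\rho=0$.

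Each positive-part factor changes by at most $\frac52h$, using Lemma E.2 for $w_*$. Those for vertices are at most $\rho/2\le\frac32$. Their coefficients, including the coefficient $1$ in $w_*$, sum to $3$. Finally, $\sum_v|m_v(x)-m_v(x')|\le4h$. Condition 1 therefore holds with $a=14$.

For condition 2, let $o$ be a best vertex, and let $O$ be the side of $H$ not containing $o$. Every $y\in H$ satisfies
$$1+d_H(y,O)\le d_H(y,o)+3\phi_o(y).\tag{E.2}$$
If $y$ does not touch $o$, this holds because a shortest path to $o$ ends with a full edge from $O$. Otherwise, $y$ is at distance $s$ from $o$ on an edge of length $\ell\in[1,2]$. It then suffices to show $1+\ell-s\le s+3(1-s/\ell)$. This inequality is affine in $s$ and holds at $s=0$ and $s=\ell$.

If $O=B$, the left side of (E.2) is the cost under $Q_*$. If $O$ is the set of centers, it is at least $d_H(y,z)$. Averaging over agents gives
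$$\min\{f_x(z),f_x(Q_*(x))\}\le\rho+3m_o.$$
If $m_o\le\rho/12$, then $w_z$ or $w_*$ is at least $\rho/4$. Otherwise, the inequality $d_H(y,o)\ge1-\phi_o(y)$ gives $12m_o>\rho\ge1-m_o$. Then $m_o>1/13$ and $w_o\ge\rho/26$. Thus condition 2 holds with $b=26$.

The resulting mechanism on $H$ selects only vertices and has gain at most $2+8\cdot14\cdot26<3000$.

On $G$, apply this mechanism independently in each coordinate. The outcome is a vertex. By (4.3), both the costs and $R_V$ are sums over coordinates. The coordinate distances between two reports sum to at most their distance in $G$. Both guarantees therefore carry over. ∎

### E.5 Approximating the best point

Apply Lemma E.1 on $G$, with $\rho=R$, $K=3000$, and $\beta=63/32$. The components are $Q_0$ and the $n$ dictatorships $x\mapsto x_j$. Their weights are
$$w_0=\big(\beta R-\tfrac32R_V\big)^+,\qquad w_j=\tfrac1n\big(\beta R-f_x(x_j)\big)^+\quad(1\le j\le n).$$
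Condition 3 follows from Lemma E.3, and all weights vanish when $R=0$.

When report $i$ changes, $w_0$ changes by at most $\frac72h$. The weights of the other agents change by at most $3h$ in total. The weight $w_i$ changes by at most $(2h+nh)/n\le2h$. Thus condition 1 holds with $a=9$.

We verify condition 2 with $b=32$. Let $o$ be an optimal point. There are three cases.

1. Suppose $R_V\le\frac54R$. Then $w_0\ge\frac3{32}R$.
2. Suppose at least half of the agents are within $R/4$ of $o$. Each of them has $f_x(x_j)\le\frac54R$, so $\sum_{j\ge1}w_j\ge\frac{23}{64}R$.
3. Otherwise, $o$ lies inside an edge, at distance more than $R/4$ from every vertex, and more than half of the agents are farther than $R/4$ from $o$.

In the third case, fix a shortest path from $o$ to each of these distant agents. Each path leaves $o$ in one of two directions. At least $1/8$ of all ordered pairs $(j,l)$ consist of distant agents whose paths share a direction. Such pairs satisfy
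$$d(x_j,x_l)\le d(x_j,o)+d(x_l,o)-R/2.$$
It follows that $\frac1n\sum_jf_x(x_j)\le\frac{31}{16}R$, and hence $\sum_{j\ge1}w_j\ge R/32$.

We obtain a mechanism $Q$ with ratio at most $2-\frac1{32}$ and gain at most $3000+8\cdot9\cdot32=5304$. Under RD, a misreport increases the agent's cost by exactly $h$. Therefore
$$M=\frac{5304}{5305}\,\mathrm{RD}+\frac1{5305}\,Q$$
is SP. Its ratio is at most $2-1/(32\cdot5305)<2-c_0$. This completes the proof of Proposition 5.2. ∎

## F Proof of the sampling theorem

*Proof of Theorem 6.1.* In an SP mechanism, agents with the same true location cannot gain by changing their reports together. This follows by changing the reports one at a time. Consequently, using one agent's report in several input positions preserves SP.

**The lower bound.** Put $q=\lfloor n/k\rfloor$. Given $k$ reports, fill the inputs of an $n$-agent SP mechanism with $q$ or $q+1$ copies of each. At every point, the resulting total cost is between $q$ and $q+1$ times the original total cost. Hence
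$$\alpha(G,D,k)\le(1+1/q)\,\alpha(G,D,n)\le\alpha(G,D,n)+2/q.$$

**The upper bound.** Let $M$ be a $k$-agent SP mechanism with ratio at most $a\le2$. Sample $k$ agents uniformly with replacement, and run $M$ on their reports $X_1,\dots,X_k$. This mechanism is SP. Write $Y$ for its outcome, $f$ for average cost in the population, and $\hat f$ for average cost in the sample.

Parametrize an edge by $s\in[0,1]$. For each $t\in G$, the distance from $t$ has slope $+1$ on an interval $(u(t),v(t))$ and slope $-1$ elsewhere. The slope of $f-\hat f$ is therefore determined by the differences between the population and empirical distribution functions of $u$ and $v$.

Let $L$ be four times the largest absolute difference, taken over all $s$ and all $2|E|$ such distribution functions. Then $f-\hat f$ is $L$-Lipschitz on $G$.

The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that the empirical distribution function of $k$ independent samples differs from the true one by more than $\kappa$, at some point, with probability at most $2e^{-2k\kappa^2}$. A union bound gives
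$$\mathbb E L=O\big(\sqrt{\log(2|E|)/k}\big).$$
Changing one sample changes $L$ by at most $4/k$. Thus $\mathbb E[L\mid X_1]\le\mathbb EL+4/k$.

Let $o$ minimize $f$. Conditional on the sample, the expectation of $\hat f(Y)$ is at most $a\hat f(o)$. Since $d(Y,o)\le\hat f(Y)+\hat f(o)$, the conditional expectation of $d(Y,o)$ is at most $3\hat f(o)$. Now take expectations in
$$f(Y)\le\hat f(Y)+f(o)-\hat f(o)+L\,d(Y,o).$$
Using $\mathbb E\hat f(o)=f(o)$ and the symmetry of the samples, we obtain
$$\mathbb Ef(Y)\le af(o)+3\,\mathbb E\big[L\,d(X_1,o)\big]\le\big(a+3\,\mathbb EL+12/k\big)f(o).$$
Taking the infimum over $M$ proves the theorem. ∎
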